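\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\err}{\operatorname{err}}

\title{The Maximal Rate of Feedback Insertion-Deletion Codes\\ over Every Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the adversarial insertion-deletion channel with noiseless feedback introduced by Maringer, Polyanskii, Vorobyev and Welter. The encoder sends $n$ symbols, observes the channel output after each of them, and has to cope with at most $\tau n$ insertions and deletions. The maximal asymptotic rate $R_{id}(\tau)$ was known for the binary alphabet. We determine it for every alphabet size $q$. Moreover, for fixed $q$ and fixed $\tau>0$ with $R_{id}(\tau)>0$, we show that the maximal number of messages is $\Theta(\sqrt n\,q^{nR_{id}(\tau)})$, which sharpens the known result even for $q=2$. We obtain the same precision when insertions, deletions and substitutions have separate linear budgets, provided the rate is positive and the errors are not only deletions. The main step is a construction of feedback substitution codes that repeat every symbol until it is received correctly and are still optimal up to a constant factor.
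\end{abstract}

\section{Introduction}
Codes for insertions and deletions go back to Levenshtein~\cite{Lev}, and codes against adversarial errors with noiseless feedback go back to Berlekamp~\cite{Ber}. Maringer, Polyanskii, Vorobyev and Welter~\cite{MPVW} combined the two settings. They found the maximal asymptotic rate of binary feedback codes correcting a given fraction of insertions and deletions, and asked whether their method extends to larger alphabets.

Let us recall what is known for substitutions with feedback. In the binary case the maximal rate was found by Berlekamp~\cite{Ber} and Zigangirov~\cite{Zig}, the latter by analyzing an algorithm of Horstein~\cite{Hor}. For $q\ge3$, Ahlswede, Deppe and Lebedev~\cite{ADL} proved an analogue of Berlekamp's upper bound. Their rubber method attains it when the fraction of errors is at least $1/q$, and for countably many smaller fractions; see also~\cite{Leb}. Ruzomberka, Jang, Love and Poor~\cite{RJLP} showed that the bound is also attained for all sufficiently small fractions.

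A good substitution code does not automatically give a good insertion-deletion code. If a symbol is inserted in front of the transmitted one, then both arrive before the encoder can react. As observed in~\cite{MPVW}, this does no extra harm if the encoder would have repeated its symbol anyway. We call a code with this property \emph{persistent}. Horstein's binary algorithm is persistent, and this is the basis of~\cite{MPVW}. The repetition strategies of Schalkwijk~\cite{Sch} and their non-binary versions by Veugen~\cite{Veu} also repeat a symbol after an error, but they form a discrete family indexed by integer repetition numbers. The rubber method is not persistent. We show that, over every alphabet and for every fixed fraction of errors that admits a positive rate, persistence costs at most a constant factor in the number of messages.

\subsection{Notation}
Fix $q\ge2$, and let $\Sigma:=\{0,\dots,q-1\}$ and $[M]:=\{1,\dots,M\}$. We write $\Sigma^*$ for the set of finite strings, $|\y|$ for length and $\|$ for concatenation. Logarithms are to base $q$. Put
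\[
h_q(p):=p\log(q-1)-p\log p-(1-p)\log(1-p),\qquad
V(j,i):=\sum_{0\le l\le i}\binom jl(q-1)^l,
\]
so that $V(j,i)=0$ for $i<0$. To treat all alphabets together, define
\[
(r,\beta_*,p_*):=\begin{cases}
\left(2,\ \frac{1+\sqrt5}{2},\ \frac{3-\sqrt5}{4}\right),&\text{for }q=2,\\[2pt]
\left(1,\ q-1,\ \frac1q\right),&\text{for }q\ge3.
\end{cases}
\]
The upper bound of~\cite{Ber,ADL} on the rate for a fraction $p$ of substitutions is
\[
C(p):=\begin{cases}
1-h_q(p),&\text{for }0\le p\le p_*,\\
(1-(r+1)p)\log\beta_*,&\text{for }p_*<p<\frac1{r+1},\\
0,&\text{otherwise.}
\end{cases}
\]
Constants in asymptotic notation may depend on $q$ and on the fixed error fractions, but not on the length.

\subsection{Problem statement}
We use the model of~\cite{MPVW} with alphabet $\Sigma$. To convey a message $m\in[M]$, the encoder sends $n$ symbols $c_i=c_i(m,\y_1,\dots,\y_{i-1})\in\Sigma$. The adversary knows the code and the message. It produces the block $\y_i\in\Sigma^*$ by keeping or deleting $c_i$ and inserting arbitrary symbols before and after it. The decoder sees only the concatenation $\y=\y_1\|\dots\|\y_n$ and must always recover $m$. Let $M_{id}(n,t)$ be the largest $M$ for which this is possible when there are at most $t$ insertions and deletions in total, and let
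\[
R_{id}(\tau):=\limsup_{n\to\infty}\frac{\log M_{id}(n,\lfloor\tau n\rfloor)}{n}.
\]
We also consider an adversary who may in addition replace $c_i$ by another symbol, and who makes at most $t_I$ insertions, $t_D$ deletions and $t_S$ substitutions. The largest number of messages in this model is denoted by $M_{ids}(n;t_I,t_D,t_S)$.

\subsection{Our contribution}
The main theorem of~\cite{MPVW} is formula~\eqref{eq:rate} below for $q=2$. We extend it to all alphabets and determine the size of an optimal code up to a constant factor.

\begin{theorem}\label{th:main}
For every $q\ge2$ and $\tau\ge0$,
\begin{equation}\label{eq:rate}
R_{id}(\tau)=(1+\tau)\,C\!\left(\frac{\tau}{1+\tau}\right).
\end{equation}
In particular, for $q\ge3$,
\[
R_{id}(\tau)=\begin{cases}
(1+\tau)\left(1-h_q\!\left(\frac{\tau}{1+\tau}\right)\right),&\text{for }0\le\tau\le\frac1{q-1},\\
(1-\tau)\log(q-1),&\text{for }\frac1{q-1}<\tau<1,\\
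0,&\text{otherwise.}
\end{cases}
\]
Moreover, for every fixed $q\ge2$ and fixed $0<\tau<1/r$,
\[
\log M_{id}(n,\lfloor\tau n\rfloor)=nR_{id}(\tau)+\tfrac12\log n+O(1).
\]
\end{theorem}

The same codes handle mixtures of the three types of errors.

\begin{theorem}\label{th:mixed}
Fix $q\ge2$ and $\gamma,\delta,\sigma\ge0$ with $\gamma+\sigma>0$ and $\delta<1$. If $r\gamma+\delta+(r+1)\sigma<1$, then
\[
\log M_{ids}(n;\lfloor\gamma n\rfloor,\lfloor\delta n\rfloor,\lfloor\sigma n\rfloor)
=n(1+\gamma-\delta)\,C\!\left(\frac{\gamma+\sigma}{1+\gamma-\delta}\right)+\tfrac12\log n+O(1).
\]
Otherwise the left-hand side is $O(1)$.
\end{theorem}

The reductions between the channels adapt those of~\cite{MPVW}, and the upper bound is Berlekamp's argument. The main new ingredient is the construction of persistent codes (Theorem~\ref{th:per}). It does not rely on Zigangirov's analysis, whose extension to $q\ge3$ was named in~\cite{MPVW} as an obstacle.

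\subsection{Outline}
Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:lower} derives the matching lower bounds from a theorem on persistent codes, which is proved in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} concludes the paper.

\section{Upper bound on $M_{id}(n,t)$}\label{sec:upper}
In this section we turn an insertion-deletion code into a substitution code and then bound the size of the latter.

\subsection{Feedback substitution codes}
An encoder for the substitution channel is a map $c:[M]\times\Sigma^*\to\Sigma$. Here $c(m,\y)$ is the symbol sent for message $m$ after $\y$ has been received. For a string $\y=(y_1,\dots,y_j)$, let $\err(m,\y)$ be the number of indices $i$ with $y_i\ne c(m,(y_1,\dots,y_{i-1}))$. We call $c$ an \emph{$(N,e)$-code} if for every $\y\in\Sigma^N$ at most one message has $\err(m,\y)\le e$. The integer $k(m,\y):=e-\err(m,\y)$, which may be negative, is the number of \emph{lives} of $m$. The code is \emph{persistent} if
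\[
c(m,\y\|a)=c(m,\y)\qquad\text{for every symbol }a\ne c(m,\y).
\]
Let $M_s(N,e)$ and $M_{per}(N,e)$ be the largest sizes of an $(N,e)$-code and of a persistent $(N,e)$-code. Clearly $M_{per}(N,e)\le M_s(N,e)$.

With a fraction of errors $p\in(0,\frac1{r+1})$ we associate the parameters
\[
\bar p:=\min(p,p_*),\qquad \alpha:=\frac{q\bar p}{q-1},\qquad \beta:=q(1-\bar p),\qquad \lambda:=\frac\beta\alpha .
\]
For $q=2$, the numbers $\alpha$ and $\beta$ are the multipliers in Horstein's algorithm. Direct substitution gives
\begin{equation}\label{eq:par}
\beta+(q-1)\alpha=q,\qquad 0<\alpha\le\tfrac12,\qquad \beta\lambda^{-p}=q^{C(p)}.
\end{equation}
If $p\ge p_*$, then $\beta=\beta_*$ and $\lambda=\beta^{r+1}$. If $p<p_*$, then $\lambda>\beta^{r+1}$, because $\alpha\beta^r$ is proportional to $\bar p(1-\bar p)^r$, which increases on $[0,\frac1{r+1}]$.

We have
\[
\binom ji(q-1)^i=q^j\beta^{-j}\lambda^i\cdot\binom ji\bar p^{\,i}(1-\bar p)^{j-i}.
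\]
By Stirling's formula, the binomial probability on the right is $O(j^{-1/2})$ uniformly in $i$, and it is $\Omega(j^{-1/2})$ if $i=\bar pj+O(1)$. Summing a geometric series, we obtain a constant $A$ such that
\begin{align}
V(j,i)&\le A\,j^{-1/2}q^j\beta^{-j}\lambda^i&&\text{for all }j\ge1,\ i\in\mathbb Z,\label{eq:Vup}\\
V(j,i)&=\Omega\big(j^{-1/2}q^j\beta^{-j}\lambda^i\big)&&\text{for }i=\bar pj+O(1),\ j\to\infty.\label{eq:Vlow}
\end{align}
The following standard observation will be used for both bounds.

\begin{lemma}\label{lem:pair}
In an $(N,e)$-code, let $|\y|\le N$, and let two distinct messages have $k\ge0$ and $k'\ge0$ lives at $\y$. Then $k+k'<N-|\y|$.
\end{lemma}
\begin{proof}
Suppose $k+k'\ge N-|\y|$. If $|\y|<N$, then one of the two messages has a positive number of lives. Append to $\y$ the symbol sent for the other one. Both numbers of lives stay non-negative, and the assumed inequality is preserved. On reaching length $N$ we contradict the definition of a code.
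\end{proof}

\subsection{From an insertion-deletion code to a substitution code}
The upper bound has two ingredients. The first extends~\cite[Section~2.2]{MPVW}.

\begin{lemma}\label{lem:down}
For $t_D<n$, we have $M_{ids}(n;t_I,t_D,t_S)\le M_s(n+t_I-t_D,\,t_I+t_S)$. Furthermore, $M_{id}(n,t)\le M_{per}(n+t,t)$.
\end{lemma}

The second combines the volume and translation bounds of~\cite{Ber,ADL}. We include the proof because we need to keep track of the polynomial factor.

\begin{lemma}\label{lem:volume}
Fix $p>0$ and let $e=pN+O(1)$. If $p<\frac1{r+1}$, then $M_s(N,e)=O(\sqrt N\,q^{NC(p)})$. Otherwise $M_s(N,e)=O(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:down}]
Take a code for the model with three budgets, and put $n':=n-t_D$. The substitution encoder cuts the received string into blocks. As long as exactly the blocks $\y_1,\dots,\y_{i-1}$ are closed, where $i\le n'$, it sends $c_i(m,\y_1,\dots,\y_{i-1})$. Each received symbol is added to the current block. The symbol closes the block if it is correct, or if it is the $l$th erroneous symbol with $t_I<l\le t_I+t_S$. Once $n'$ blocks are closed, the encoder sends zeros.

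Let $|\y|=n'+t_I$ and $\err(m,\y)\le t_I+t_S$. While fewer than $n'$ blocks are closed, at most $t_I$ symbols fail to close a block. Hence $n'$ blocks do get closed. Attach the rest of $\y$ to $\y_{n'}$, and let $\y_{n'+1},\dots,\y_n$ be empty. This exhibits $\y$ as an output of the original code for $m$ with $t_I$ insertions (the symbols that closed no block), $t_D$ deletions and at most $t_S$ substitutions. Thus the original decoder maps $\y$ to $m$, so $m$ is determined by $\y$.

If $t_S=0$, the encoder changes its symbol only after a correct reception, so it is persistent. Since $M_{id}(n,t)\le M_{ids}(n;t,0,0)$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $s$ be an integer with $0\le s\le e$ and $N':=N-(r+1)s\ge0$. We claim that at any $\y\in\Sigma^{N'}$ at most $r$ messages have $s$ or more lives. For $q\ge3$ this follows from Lemma~\ref{lem:pair}.

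For $q=2$, suppose there are three such messages, and keep appending the majority of their three bits. Each step costs them at most one life in total, so the sum of their lives remains at least the number of remaining steps. Stop when one of them has $-1$ lives or the length is $N$. At that moment two of the three violate Lemma~\ref{lem:pair}.

Each message has $s$ or more lives at exactly $V(N',e-s)$ strings of length $N'$. Therefore
\begin{equation}\label{eq:vol}
M_s(N,e)\le r\,q^{N'}/V(N',e-s).
\end{equation}
For $p\le p_*$, take $s=0$ and use~\eqref{eq:Vlow} and~\eqref{eq:par}. For $p_*<p<\frac1{r+1}$, take
\[
s=\left\lfloor\frac{(p-p_*)N}{1-(r+1)p_*}\right\rfloor .
\]
Then $N'=\Theta(N)$ and $e-s=p_*N'+O(1)$. Also $\beta^{N'}\lambda^{-(e-s)}=\beta^N\lambda^{-e}$, since $\lambda=\beta^{r+1}$. So~\eqref{eq:Vlow} and~\eqref{eq:par} again give the claim. For $p\ge\frac1{r+1}$, the choice $s=\min(e,\lfloor N/(r+1)\rfloor)$ gives $N'=O(1)$ in~\eqref{eq:vol}.
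\end{proof}

\section{Lower bound on $M_{id}(n,t)$}\label{sec:lower}
In this section we state our result on persistent codes and deduce Theorems~\ref{th:main} and~\ref{th:mixed} from it.

\subsection{Persistent substitution codes}
Persistent codes meet the bound of Lemma~\ref{lem:volume}.

\begin{theorem}\label{th:per}
Fix $q\ge2$ and $0<p<\frac1{r+1}$, and let $e=pN+O(1)$. Then
\[
M_{per}(N,e)=\Omega\big(\sqrt N\,q^{NC(p)}\big).
\]
\end{theorem}

The proof is given in Section~\ref{sec:analysis}.

\subsection{From a persistent code to an insertion-deletion code}
The reduction in~\cite[Section~3.3]{MPVW} requires a substitution code that succeeds for every possible output length. By Lemma~\ref{lem:pair}, a single length is enough.

\begin{lemma}\label{lem:up}
For $t_D<n$, we have $M_{ids}(n;t_I,t_D,t_S)\ge M_{per}(n+t_I-t_D,\,t_I+t_S)$. Furthermore, $M_{id}(n,t)=M_{per}(n+t,t)$.
\end{lemma}
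\begin{proof}
Given a persistent $(N,e)$-code $c$, send $c_i:=c(m,\y_1\|\dots\|\y_{i-1})$. If the adversary keeps $c_i$, then by persistence the first occurrence of $c_i$ in $\y_i$ is not counted in $\err(m,\y)$. So an output $\y$ produced by $n_I$ insertions, $n_D$ deletions and $n_S$ substitutions satisfies
\[
|\y|=n+n_I-n_D,\qquad \err(m,\y)\le|\y|-(n-n_D-n_S)=n_I+n_S .
\]
We have to show that $\y$ determines $m$.

Let $N=n+t_I-t_D$ and $e=t_I+t_S$. If $|\y|\ge N$, cut $\y$ to length $N$. Otherwise pad it with $N-|\y|\le t_I-n_I$ zeros. In both cases $m$ has at most $e$ errors on the resulting string, and it is the only such message.

Now let $N=n+t$, $e=t$, $n_S=0$ and $n_I+n_D\le t$. Then
\[
0\le N-|\y|=t-n_I+n_D\le2(t-n_I)\le2k(m,\y).
\]
By Lemma~\ref{lem:pair}, at most one message has $(N-|\y|)/2$ or more lives at $\y$. Hence $M_{id}(n,t)\ge M_{per}(n+t,t)$, and Lemma~\ref{lem:down} gives equality.
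\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:mixed}]
The case $\tau=0$ is trivial. In all other cases, Lemmas~\ref{lem:down} and~\ref{lem:up} place the quantity in question between $M_{per}(N,e)$ and $M_s(N,e)$, where $e=pN+O(1)$. For Theorem~\ref{th:main} we have $N=(1+\tau)n+O(1)$ and $p=\frac\tau{1+\tau}$. For Theorem~\ref{th:mixed} we have $N=(1+\gamma-\delta)n+O(1)$ and $p=\frac{\gamma+\sigma}{1+\gamma-\delta}$. The condition $p<\frac1{r+1}$ reads $\tau<1/r$ and $r\gamma+\delta+(r+1)\sigma<1$, respectively. It remains to apply Lemma~\ref{lem:volume} and Theorem~\ref{th:per}.
\end{proof}

\section{Analysis of persistent substitution codes}\label{sec:analysis}
In this section we prove Theorem~\ref{th:per}. We restate the problem as a game, reduce the theorem to three lemmas, and describe the strategy behind the last of them. The proofs of the lemmas and of the auxiliary propositions come at the end.

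\subsection{Preliminaries}
As is usual for liar games~\cite{Spe}, we represent messages by chips. The \emph{coder} distributes $M$ chips, each with $e$ lives, among $q$ piles indexed by $\Sigma$. In each of $N$ rounds the adversary names a pile.
\begin{itemize}
\item The chips in the named pile keep their lives. They are \emph{free}: the coder may redistribute them among all $q$ piles.
\item All other chips lose one life. They are \emph{stuck}: they stay in their piles.
\end{itemize}
Chips with a negative number of lives remain in the game. The coder wins if at the end at most one chip has a non-negative number of lives. A winning strategy gives a persistent $(N,e)$-code: let $c(m,\y)$ be the pile of chip $m$ after the adversary has named the sequence $\y$, with no chips moved after round $N$.

Throughout, $J$ denotes the number of rounds that remain. A position is \emph{$\eta$-sparse} if, for every $k\in\mathbb Z$, every pile contains at most $\eta\beta^J\lambda^{-k}$ chips with $k$ lives.

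We will use the following remark repeatedly. Prescribe for each pile an integer capacity for chips with $k$ lives. If the stuck chips respect these capacities, and the total number of chips with $k$ lives does not exceed their sum, then the free chips can be placed so that all the capacities are respected.

\subsection{High-level analysis}
The first lemma says that splitting evenly for $j$ rounds leads to a sparse position. The factor $j^{-1/2}$ in it is the source of $\sqrt N$ in Theorem~\ref{th:per}.

\begin{lemma}\label{lem:spread}
Let $1\le j\le N$ and let $M$ be a multiple of $q^{j+1}$. The coder can ensure that the position after $j$ rounds is $\eta$-sparse with $\eta=AMj^{-1/2}\beta^{-N}\lambda^{e}$.
\end{lemma}

The next two lemmas say that sufficiently sparse positions are winning, with a constant that does not depend on $J$.

\begin{lemma}\label{lem:critical}
If $p\ge p_*$, then every $\lambda^{-1}$-sparse position with $J\equiv r\pmod{r+1}$ is winning for the coder.
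\end{lemma}

\begin{lemma}\label{lem:subcritical}
If $p<p_*$, then there is $\eta=\eta(q,p)>0$ such that every $\eta$-sparse position is winning for the coder.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:per}]
Let $\eta$ be the constant from Lemma~\ref{lem:critical} or Lemma~\ref{lem:subcritical}. Choose $j=NC(p)/2+O(1)$ with $N-j\equiv r\pmod{r+1}$. By~\eqref{eq:par},
\[
B:=\eta A^{-1}\sqrt j\,\beta^N\lambda^{-e}=\Theta\big(\sqrt N\,q^{NC(p)}\big).
\]
Let $M$ be the largest multiple of $q^{j+1}$ not exceeding $B$. For large $N$ we have $M\ge B/2$. By Lemma~\ref{lem:spread}, the coder can reach an $\eta$-sparse position with $J=N-j$, and this position is winning.
\end{proof}

\subsection{The strategy for $p<p_*$}\label{sec:strategy}
Here is the idea. If chips were divisible, even splitting would preserve sparseness, because $\beta+(q-1)\alpha=q$. We therefore move the few chips that spoil the divisibility to a separate \emph{heavy} class. They receive weights that vary slowly with the number of lives. In this class, naming a pile can increase the total weight only if that pile holds a single heavy chip. We offset such an increase by putting fewer of the remaining \emph{light} chips in that pile. When the increase is too large for this, we leave the chip alone in its pile and use the following device.

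In the \emph{game with locks}, before each round the coder may lock one pile that contains exactly one chip. The adversary is not allowed to name that pile in this round.

\begin{proposition}\label{prop:lock}
Suppose that, from a given position, the coder can play the game with locks so that at all times, including the start and the end, every chip has fewer than $J/2$ lives. Then the position is winning in the original game.
\end{proposition}

We now describe a strategy for the game with locks.

\medskip\noindent\textbf{Parameters:}
Since $p<p_*$, we have $\kappa:=\log\beta/\log\lambda<\frac1{r+1}$. Fix $\nu$ with $\kappa<\nu<\frac1{r+1}$. Choose $\omega>1$ so that $u:=\omega^{\nu}$ and $v:=\omega^{\nu-1}$ satisfy
\begin{equation}\label{eq:uv}
ru+v\le r+1 .
\end{equation}
This is possible because equality holds at $\omega=1$, where the derivative of the left side is $(r+1)\nu-1<0$. Put
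\[
\Gamma(J,k):=\lambda^{\kappa J-k-D}=\lambda^{-D}\beta^J\lambda^{-k},\qquad
I_J:=\frac{qu}{1-1/\omega}\,\omega^{-D-(\nu-\kappa)J},
\]
where the constant $D>0$ is so large that $\sum_{J\ge1}I_J\le\frac14$.

\medskip\noindent\textbf{Weights:}
Every chip is light or heavy. A heavy chip with $k$ lives has weight $\omega^{k-\nu J}$. In a round this weight is multiplied by $u$ if the chip's pile is named, and by $v$ otherwise. Let $H_b$ be the total weight of the heavy chips in pile $b$, and let $H:=\sum_bH_b$. Naming pile $b$ changes $H$ by
\[
\Delta_b:=(u-v)H_b-(1-v)H .
\]
For distinct piles $b$ and $b'$ we have $rH_b+H_{b'}\le rH$, so~\eqref{eq:uv} gives
\begin{equation}\label{eq:delta}
r\Delta_b+\Delta_{b'}\le(ru+v-r-1)H\le0 .
\end{equation}
Call pile $b$ \emph{leading} if $\Delta_b>0$, and \emph{dominant} if $H_b>\frac r{r+1}H$. By~\eqref{eq:delta} there is at most one leading pile, and by~\eqref{eq:uv} a leading pile is dominant.

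\medskip\noindent\textbf{Quotas:}
The coder maintains a number $L>0$ and splits it into quotas $L_b$ with $\sum_bL_b=L$. If no pile is leading, then $L_b:=L/q$ for all $b$. If pile $g$ is leading, put
\[
\xi:=\frac{\Delta_g}{(1-\alpha)L},\qquad
x:=\begin{cases}\xi,&\text{if }\xi\le\frac12,\\ 1,&\text{if }\xi>\frac12,\end{cases}
\]
and define
\[
L_g:=(1-x)\frac Lq,\qquad L_b:=\Big(1+\frac x{q-1}\Big)\frac Lq\quad\text{for }b\ne g .
\]

\noindent\textbf{Invariants:}
The following will hold between rounds.
\begin{enumerate}
\item[(I1)] A dominant pile contains exactly one heavy chip.
\item[(I2)] For all $b$ and $k$, pile $b$ contains at most $L_b\Gamma(J,k)$ light chips with $k$ lives.
\item[(I3)] $L+H\le\frac14+\sum_{J'>J}I_{J'}$.
\end{enumerate}

\noindent\textbf{One round:}
If a pile $g$ is leading and $x=1$, the coder locks it. This is legal, since by (I1) and (I2) it contains one heavy chip and no light chips. Suppose the adversary names pile $a$. We mark quantities after the round by primes.

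\textbf{Step 1:} Put $L':=\beta L_a+\alpha(L-L_a)$.

\textbf{Step 2:} For every $k$, take $q$ of the free light chips with $k$ lives, or all of them if there are fewer, and declare them heavy.

\textbf{Step 3:} Take up all free heavy chips and place them in order of non-increasing weight. The first goes to pile $a$. Each later one goes to a pile in which the current total weight of heavy chips is smallest. (This is Graham's greedy scheduling rule~\cite{Gra}.)

\textbf{Step 4:} Compute the quotas $L'_b$ from $L'$ and the weights $H'_b$. Place the free light chips so that (I2) holds.

\medskip
The next two propositions concern a round before which the invariants hold.

\begin{proposition}\label{prop:heavy}
After Step 3, invariant (I1) holds. Moreover, a dominant pile other than $a$ has received no heavy chip in this step.
\end{proposition}

\begin{proposition}\label{prop:quota}
We have $L'+\Delta_a\le L$, and $L'_b\ge\alpha L_b$ for every $b\ne a$.
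\end{proposition}

\subsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
For $0\le l\le j$ define the integers $f_l(i):=Mq^{-l-1}V(l,i)$. We show that after $l$ rounds the coder can have, in each pile, at most $f_l(i)$ chips that have lost exactly $i$ lives. For $l=0$, split the chips evenly. Pascal's rule gives
\[
qf_{l+1}(i)=f_l(i)+(q-1)f_l(i-1).
\]
So after the next round there are at most $qf_{l+1}(i)$ chips that have lost $i$ lives. Since $f_l$ is non-decreasing, the same identity gives $f_l(i-1)\le f_{l+1}(i)$. Hence the stuck chips respect the new capacities, which completes the induction. By~\eqref{eq:Vup},
\[
f_j(e-k)\le AMj^{-1/2}\beta^{-j}\lambda^{e-k}=\eta\beta^{N-j}\lambda^{-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critical} for $q\ge3$]
Here $\beta=q-1$ and $\lambda=\beta^2$. The \emph{depth} of a chip with $k$ lives is $\ell:=J-2k-1$. In a round it decreases by one if the chip is free and increases by one if the chip is stuck. Put $f(\ell):=(q-2)\beta^{\ell-1}$. A position has \emph{type} $h\ge0$ if there is a pile $g$ such that
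\begin{itemize}
\item pile $g$ has at most one chip of depth $-h$;
\item every other pile has at most $\beta^h$ chips of depth $h$;
\item every pile has at most $f(\ell)$ chips of each depth $\ell\in\{h+2,h+4,\dots\}$;
\item there are no other chips.
\end{itemize}
In the given position $J$ is odd, so all depths are even, and each pile has at most $\beta^{\ell-1}$ chips of depth $\ell$. Hence it has type $0$. At $J=0$, a chip has a non-negative number of lives only if its depth is negative. A position of any type has at most one such chip. So it suffices to show that the coder can always pass from a position of type $h$ to one of some type. For $h=0$ any pile can serve as $g$, and we take the named one.

\textbf{Case 1:} pile $g$ is named. We pass to type $h+1$. The chip that had depth $-h$, if present, is left in $g$. At depth $h+1$, each of the other $q-1$ piles has at most $\beta^h$ stuck chips. This leaves room in these piles for $(q-1)(\beta^{h+1}-\beta^h)=f(h+2)$ chips, which is enough for all free chips of that depth.

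\textbf{Case 2:} $h\ge1$ and another pile is named. We pass to type $h-1$. The chip that had depth $-h$ is stuck in $g$ at depth $-(h-1)$. There are at most $\beta^h$ free chips of depth $h-1$, and we put at most $\beta^{h-1}$ of them in each pile other than $g$. At depth $h+1$, stuck chips occur in at most $q-2$ piles, and each of these has at most $\beta^h\le f(h+1)$ of them. The total number of chips of that depth is at most $(q-2)\beta^h+f(h+2)=qf(h+1)$, so they fit.

In both cases it remains to consider the depths $\ell\in\{h+3,h+5,\dots\}$. Each pile has at most $f(\ell-1)\le f(\ell)$ stuck chips of depth $\ell$. The total number of chips of that depth is at most $f(\ell+1)+(q-1)f(\ell-1)=qf(\ell)$, so they fit too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critical} for $q=2$]
Here $\beta=\frac{1+\sqrt5}2$ and $\lambda=\beta^3$. We use Berlekamp's table of winning states~\cite{Ber}, whose columns are the series $P_h+Q_h$ below, and check that it can be played without moving stuck chips.

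Define formal power series
\[
X:=\frac{2-4z}{1-4z-z^2}=2+4z+18z^2+\cdots,\qquad Y:=\frac{1+z}2X=1+3z+11z^2+\cdots .
\]
The coefficients $X_d=\beta^{3d}+(-\beta)^{-3d}$ of $X$ are increasing even integers. Hence $Y$ has integer coefficients and $zX\le Y$, where inequalities between series are coefficientwise. Multiplying out, we find
\begin{equation}\label{eq:XY}
(1-z)X-(1+z)Y=1-2z .
\end{equation}
Put $P_1=Q_1:=X$ and $P_2=Q_2:=Y$, and for $h\ge3$ let
\[
P_h-1:=z\big((P_{h-1}-1)+(P_{h-2}-1)\big),\qquad Q_h:=z(Q_{h-1}+Q_{h-2}).
\]
By induction, $P_h-1$ and $Q_h$ have non-negative integer coefficients and are divisible by $z^{\lfloor(h-1)/2\rfloor}$. Also $zQ_h\le Q_{h+1}$ for all $h\ge1$. We claim that for all $h\ge1$
\begin{equation}\label{eq:table}
P_h+zQ_h=P_{h+1}+Q_{h+1},\qquad P_h=P_{h+2}+Q_{h+1}.
\end{equation}
Indeed, \eqref{eq:XY} gives $P_3=X-Y$ and $P_4=X-(1+z)Y$. Together with $Q_3=z(X+Y)$ and $(1+z)X=2Y$, this verifies~\eqref{eq:table} for $h=1,2$. In each identity the difference of the two sides satisfies the recurrence $W_h=z(W_{h-1}+W_{h-2})$, so it vanishes for all $h$.

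The \emph{depth} of a chip is now $\ell:=J-3k$. It decreases by one for a free chip and increases by two for a stuck chip. A position has \emph{type} $h\ge1$ if all depths have the form $3-h+3d$ with an integer $d\ge0$, and the piles can be ordered so that their numbers of chips of depth $3-h+3d$ are at most the coefficients of $z^d$ in $P_h$ and $Q_h$, respectively.

In the given position all depths have the form $2+3d$ with $d\in\mathbb Z$, and each pile has at most $\beta^{3d-1}$ chips of that depth. This is less than $1$ for $d\le0$ and at most $\beta^{3d}-1\le X_d$ for $d\ge1$. So the position has type $1$. In a position of type $h$, all chips except at most one have depth at least $3-h+3\lfloor(h-1)/2\rfloor\ge1$. At $J=0$ these chips have a negative number of lives. Again it suffices to pass from type $h$ to some type. For $h\le2$ we have $P_h=Q_h$, so we may regard the named pile as the first.

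\textbf{Case 1:} the first pile is named. In the indexing of type $h+1$, the numbers of chips are bounded by $P_h+zQ_h=P_{h+1}+Q_{h+1}$. The stuck chips lie in the second pile and are bounded by $zQ_h\le Q_{h+1}$. So the coder reaches type $h+1$.

\textbf{Case 2:} $h\ge3$ and the second pile is named. In the indexing of type $h-2$, the numbers of chips are bounded by
\[
P_h+Q_h/z=P_h+Q_{h-1}+Q_{h-2}=P_{h-2}+Q_{h-2}.
\]
The stuck chips lie in the first pile and are bounded by $P_h\le P_{h-2}$. So the coder reaches type $h-2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subcritical}]
Put $\eta:=\lambda^{-D}/(4q)$. In an $\eta$-sparse position, declare all chips light and let $L:=\frac14$. Then $H=0$, no pile is leading, and the invariants hold.

Whenever the invariants hold, we have $L+H\le\frac12$. By (I2), a light chip with $k$ lives can exist only if $\Gamma(J,k)\ge1$, that is,
\begin{equation}\label{eq:light}
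k\le\kappa J-D .
\end{equation}
A heavy chip has weight less than $1$, so $k<\nu J$. In both cases $k<J/2$. By Proposition~\ref{prop:lock}, it remains to show that the round described in Section~\ref{sec:strategy} can be carried out and preserves the invariants.

Invariant (I1) is given by Proposition~\ref{prop:heavy}.

For (I2), fix $k$ and put $\Gamma':=\Gamma(J-1,k)$. Then $\Gamma(J,k)=\beta\Gamma'$ and $\Gamma(J,k+1)=\alpha\Gamma'$. By Proposition~\ref{prop:quota}, a pile $b\ne a$ holds at most $\alpha L_b\Gamma'\le L'_b\Gamma'$ stuck light chips with $k$ lives. Before Step 2, the total number of light chips with $k$ lives is at most
\[
\beta L_a\Gamma'+\alpha(L-L_a)\Gamma'=L'\Gamma'.
\]
If a free one remains after Step 2, then $q$ of them were declared heavy, and the total is now at most $L'\Gamma'-q\le\sum_b\lfloor L'_b\Gamma'\rfloor$. So Step 4 is possible.

For (I3), note that the chips declared heavy in Step 2 are free and thus still satisfy~\eqref{eq:light}. Their total weight is at most
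\[
q\sum_{k\le\kappa J-D}\omega^{k-\nu(J-1)}\le I_J .
\]
Hence $H'\le H+\Delta_a+I_J$, and Proposition~\ref{prop:quota} gives $L'+H'\le L+H+I_J$.
\end{proof}

\subsection{Proofs of propositions}

\begin{proof}[Proof of Proposition~\ref{prop:lock}]
The coder simulates the game with locks. When the adversary names the locked pile $g$, the simulation is suspended, and that round is the first round of a \emph{pause}. No chips are moved during a pause. The pause ends as soon as $g$ has been named in exactly half of its rounds. (Rounds cancel in pairs here, much as symbols do in the rubber method~\cite{ADL}.) The simulation then resumes from the state in which it was suspended. This is possible because all chips are in the same piles as before.

In a completed pause every chip loses a life in at least half of the rounds. Indeed, the single chip in $g$ loses one whenever $g$ is not named, and all other chips lose one whenever $g$ is named. If the game ends during a pause, then $g$ was named in more than half of its rounds, so the same holds for every chip except the one in $g$.

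Suppose that $J$ rounds of the simulation are unplayed when the real game ends. Then the pauses have total length $J$. In the simulation every chip has fewer than $J/2$ lives. Every chip, with at most one exception, has lost at least $J/2$ further lives in the pauses. So at most one chip ends with a non-negative number of lives.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:heavy}]
Suppose pile $b$ receives a chip other than the first one. Let $w$ be the weight of the last chip it receives, and let $W$ be the weight of the pile just before that. By the greedy rule, every other pile has weight at least $W$. Moreover, some other pile has weight at least $w$. If $b\ne a$, this is pile $a$, which holds the first chip. If $b=a$, it is any other pile, since then $W\ge w$. Therefore
\[
H'-H'_b\ge\max(W,w)+(q-2)W\ge\frac{W+w}r=\frac{H'_b}r ,
\]
and $b$ is not dominant.

Thus a dominant pile is either $a$, holding only the first heavy chip, or a pile $b\ne a$ that received no heavy chip. In the latter case $H'_b=vH_b$. Since $H'\ge vH$, this pile was dominant before the round, and by (I1) it contains exactly one heavy chip.
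\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quota}]
By~\eqref{eq:par} we have $\beta-\alpha=q(1-\alpha)$, so
\[
L'-L=(1-\alpha)(qL_a-L).
\]
If no pile is leading, then $L'=L$ and $\Delta_a\le0$. If $a$ is leading, then $x=\xi$ because $a$ is not locked, and $L'-L=-(1-\alpha)\xi L=-\Delta_a$. If a pile $g\ne a$ is leading, then $x\le2\xi$ and~\eqref{eq:delta} give
\[
0\le L'-L=\frac{(1-\alpha)xL}{q-1}\le\frac{2\Delta_g}{q-1}\le r\Delta_g\le-\Delta_a .
\]
This proves the first claim. It also shows that $L'\ge L$ unless $a$ was leading. For the second claim, fix $b\ne a$.

\textbf{Case 1:} $b$ is leading after the round. Then it is dominant, so $H'_b=vH_b$ by Proposition~\ref{prop:heavy}. Since $H'\ge vH$, we get $0<\Delta'_b\le v\Delta_b$. Hence $b$ was leading before the round, $a$ was not, and $L'\ge L$. It follows that $\xi'\le\xi$ and so $x'\le x$. Therefore $L'_b=(1-x')L'/q\ge L_b\ge\alpha L_b$.

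\textbf{Case 2:} $b$ is not leading after the round. Then $L'_b\ge L'/q$, and it suffices to show that $L'\ge q\alpha L_b$. Recall that $\alpha\le\frac12$. If $a$ was not leading, then
\[
L'\ge L\ge(q-1)L_b\ge q\alpha L_b .
\]
If $a$ was leading, then $x\le\frac12$ and $qL_b\le\frac32L$. In this case
\[
L'=\big(1-(1-\alpha)x\big)L\ge\frac{1+\alpha}2L\ge\frac32\alpha L\ge q\alpha L_b .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined the maximal asymptotic rate of feedback insertion-deletion codes over every alphabet, which settles the $q$-ary case left open in~\cite{MPVW}. For $q\ge3$ the rate is positive exactly when $\tau<1$, compared with $\tau<\frac12$ for $q=2$. For every fixed positive $\tau$ in this range, we have found the size of an optimal code up to a constant factor.

Two questions remain. Our constants depend on $\tau$, and the one in Lemma~\ref{lem:subcritical} deteriorates as $p$ approaches $0$ or $p_*$. It would be interesting to have an estimate of $M_{id}(n,t)$ that is uniform in $t$. Also, our codes use feedback after every transmission. We do not know which rates are achievable against insertions and deletions when the feedback is delayed.

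\begin{thebibliography}{99}
\bibitem{Lev} \textit{Levenshtein V.I.} Binary codes capable of correcting deletions, insertions, and reversals // Dokl. Akad. Nauk SSSR. 1965. V.~163. No.~4. P.~845--848.

\bibitem{Ber} \textit{Berlekamp E.R.} Block coding with noiseless feedback. PhD Thesis, MIT, 1964. See also: Block coding for the binary symmetric channel with noiseless, delayless feedback // Error-Correcting Codes (H.B.~Mann, ed.). Wiley, 1968. P.~61--88.

\bibitem{MPVW} \textit{Maringer G., Polyanskii N., Vorobyev I., Welter L.} Feedback insertion-deletion codes // arXiv:2010.15928. 2020.

\bibitem{Zig} \textit{Zigangirov K.Sh.} On the number of correctable errors for transmission over a binary symmetrical channel with feedback // Problems Inform. Transmission. 1976. V.~12. No.~2. P.~85--97.

\bibitem{Hor} \textit{Horstein M.} Sequential transmission using noiseless feedback // IEEE Trans. Inform. Theory. 1963. V.~9. No.~3. P.~136--143.

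\bibitem{ADL} \textit{Ahlswede R., Deppe C., Lebedev V.} Non-binary error correcting codes with noiseless feedback, localized errors, or both // Annals of the European Academy of Sciences. 2005. No.~1. P.~285--309.

\bibitem{Leb} \textit{Lebedev V.S.} Coding with noiseless feedback // Problems Inform. Transmission. 2016. V.~52. No.~2. P.~103--113.

\bibitem{RJLP} \textit{Ruzomberka E., Jang Y., Love D.J., Poor H.V.} Adversarial channels with $O(1)$-bit partial feedback // arXiv:2305.14541. 2023.

\bibitem{Sch} \textit{Schalkwijk J.} A class of simple and optimal strategies for block coding on the binary symmetric channel with noiseless feedback // IEEE Trans. Inform. Theory. 1971. V.~17. No.~3. P.~283--287.

\bibitem{Veu} \textit{Veugen T.} A simple class of capacity-achieving strategies for discrete memoryless channels with feedback // IEEE Trans. Inform. Theory. 1996. V.~42. No.~6. P.~2221--2228.

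\bibitem{Spe} \textit{Spencer J.} Ulam's searching game with a fixed number of lies // Theoret. Comput. Sci. 1992. V.~95. P.~307--321.

\bibitem{Gra} \textit{Graham R.L.} Bounds on multiprocessing timing anomalies // SIAM J. Appl. Math. 1969. V.~17. No.~2. P.~416--429.
\end{thebibliography}

\end{document}
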